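# The Largest Update Sets the Complexity Exponent: Chain Reactions in Adam and SoftSignSGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng et al. computed the largest update $U$ that Adam can make, argued that large updates start chain reactions among parameters, and designed SoftSignSGD (S3) to have $U=1$. We prove that $U$ determines the polynomial degree of the optimizer's complexity. On smooth convex losses with exact gradients, Adam with $\beta_1\le\beta_2$ and no stabilizer needs $\tilde\Theta(\epsilon^{-(1+2U)})$ iterations under the best constant or decaying learning rate. The degree is $15.54$ for the default coefficients, and it equals $3$ exactly when the coefficients are tied. The lower bounds come from a chain reaction in which each parameter runs away from the solution while the preceding ones are being corrected. For constant learning rates and $T$ steps, $O(\ln^2T)$ parameters suffice. For S3 we allow arbitrary positive schedules and any momentum $\beta$. Its optimal error is $\tilde\Theta(((1-\beta)T)^{-1/3})$ for every order $p>1$. Its Nesterov module gives no acceleration, even on a class where Nesterov's method attains $O(T^{-2})$.

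**Index Terms:** Adam, SoftSignSGD, chain reaction, iteration complexity.

## I. Introduction

Adam [2] divides an average of gradients by a root mean square of gradients. The ratio usually resembles a sign, but it can be much larger. Peng et al. [1] found its maximum, which tends to $U\approx7.27$ for $(\beta_1,\beta_2)=(0.9,0.999)$. They proposed that one excessive update can spread to other parameters and destabilize training. Their optimizer S3 ties the two coefficients so that $U=1$, uses a $p$-th order denominator, and adds Nesterov's accelerated gradient (NAG).

Their bound concerns one coordinate fed with a freely chosen gradient sequence. This leaves three questions open. Can a fixed loss generate the extremal sequence? Can its effect accumulate across parameters? Does lowering $U$ improve anything beyond a constant that retuning would absorb?

We answer all three affirmatively, for convex losses and without noise. Our contributions are as follows.

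- **The worst-case loss at a constant learning rate.** With smoothness $L$, initial distance $R$ and learning rate $\gamma\le cR$, the worst error after $T$ steps is
$$LR^2(1+\gamma T/R)^{-1/U}+L\gamma^2T$$
up to logarithms (Theorem 1).
- **The exact complexity.** The optimal error is $\tilde\Theta(LR^2T^{-1/(1+2U)})$. Decaying the learning rate and keeping the best checkpoint cannot improve it (Theorem 2).
- **The effect of NAG.** No positive schedule, order or momentum lets S3 match the $O(1/T)$ rate of preconditioned gradient descent. For $p>1$, momentum multiplies its worst-case iteration count by $1/(1-\beta)$, up to logarithms (Theorem 3).
- **The effect of a stabilizer.** Even an extremely small additive stabilizer gives untied Adam the rate $O(T^{-1/3})$ (Theorem 4).

| Optimizer | $U$ | Degree $1+2U$ |
|---|---|---|
| Adam $(0.9,0.999)$ | 7.27 | 15.54 |
| Adam $(0.9,0.99)$ | 2.35 | 5.69 |
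| Adam $(0.9,0.95)$ | 1.16 | 3.33 |
| Tied Adam, S3 | 1 | 3 |

## II. Related Work

**Tied coefficients and instability.** Orvieto and Gower [3] showed empirically that tying preserves Adam's performance. Fernández-Hernández et al. [4] identified a lag term that tying removes. Loss spikes have been attributed to small second moments [5], [6]. These works do not derive a convergence exponent from the update bound.

**Convex guarantees.** Adam can fail on online and stochastic convex problems [7], and sign descent can fail on nonsmooth ones [8]. The usual $O(1/T)$ bound for $\ell_\infty$ steepest descent depends on the radius of a whole sublevel set [9]. Xie and Li [10] obtain this rate for normalized steepest descent by using weight decay. They also bound Adam's average update through the logarithmic growth of its second moment. Lemma 6 is a $p$-th order form of that idea.

**Adaptive acceleration.** Accelerated rates are known for other adaptive recursions [11]–[13], in some cases with projection or an assumption that the iterates stay bounded. We study the recursions of [1] and bound only the initial distance.

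**Hard instances.** Revealing one coordinate at a time through a smoothed maximum is a classical device [14], and we use Nesterov's smoothing [15]. The compounding of delays along the chain is reminiscent of the Klee–Minty cube [16]. Our construction makes the unrevealed coordinates travel outward at the optimizer's maximal speed.

## III. Rethinking the Largest Update

Both optimizers use $x_{t+1}=x_t-\gamma_tu_t$ and $g_t=\nabla F(x_t)$. In each coordinate,
$$u_t=\frac{n_t}{b_t},\qquad n_t=\sum_{k=1}^ta_{t,k}g_k,\qquad b_t=\Big(\sum_{k=1}^tb_{t,k}|g_k|^p\Big)^{1/p},\tag{1}$$
with $0/0=0$. Let $1/p+1/q=1$.

- **Adam$_p$** has $p>1$, $0<\beta_1\le\beta_2<1$, and
$$a_{t,k}=\frac{(1-\beta_1)\beta_1^{t-k}}{1-\beta_1^t},\qquad b_{t,k}=\frac{(1-\beta_2)\beta_2^{t-k}}{1-\beta_2^t}.$$
The case $p=2$ is Adam as written in [1].
- **S3** has $p\ge1$, $\beta_1=\beta_2=\beta\in[0,1)$, and
$$a_{t,k}=b_{t,k}=(1-\beta)\big(\beta^{t-k+1}+\mathbf 1\{k=t\}\big).$$
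This is Algorithm 1 of [1].

Hölder's inequality gives $|u_t|\le U_t$, where
$$U_t=\Big(\sum_ka_{t,k}^q\,b_{t,k}^{-q/p}\Big)^{1/q}\ \text{ for Adam}_p,\qquad U_t=(1-\beta^{t+1})^{1/q}\ \text{ for S3}.$$
Equality holds **at all times simultaneously** if $(g_k)$ is a nonzero multiple of $(e_k)$. Here $e_k=(\beta_2/\beta_1)^{k/(p-1)}$ for Adam$_p$, and $e_k=1$ for S3.

Summing the geometric series shows that $U_t$ converges exponentially fast to a limit $U$. For S3 this limit is $1$. For Adam$_p$ it is
$$U=\frac{1-\beta_1}{(1-\beta_2)^{1/p}\big(1-\beta_1^q\beta_2^{-q/p}\big)^{1/q}}.$$
We have $U\ge1$, with equality exactly when $\beta_1=\beta_2$ [1, Theorem 2].

The following heuristic explains why $U$ becomes an exponent. Measure time by $\tau=\sum\gamma_t$. A coordinate with a large, steady gradient moves at speed $1$. A coordinate with a negligible but growing gradient can move away from the solution at speed $U$. If such distant coordinates successively take over the loss, the error $f$ obeys $df/d\tau\approx-f/(R+U\tau)$. Hence $f\propto(R+U\tau)^{-1/U}$.

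## IV. Theoretical Convergence Analysis

**Assumption 1.** [Convexity and initial distance] *$F:\mathbb R^d\to\mathbb R$ is convex and differentiable. It has a minimizer $x^*$, with value $F^*$, such that $\|x_1-x^*\|_\infty\le R$.*

**Assumption 2.** [Smoothness] *$\|\nabla F(x)-\nabla F(y)\|_1\le L\|x-y\|_\infty$ for all $x,y$.*

**Assumption 3.** [Diagonal smoothness] *There are $L_j\ge0$ with $\sum_jL_j\le L$ such that, for all $x,y$,*
$$F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\tfrac12\sum_jL_j\big(y^{(j)}-x^{(j)}\big)^2.$$

Let $\mathcal F_\infty$ contain the instances, in all dimensions, that satisfy Assumptions 1 and 2. Its subclass $\mathcal F_{\rm diag}$ is defined by Assumptions 1 and 3. These are the standard smoothness notions for sign-based and adaptive methods [11]. Frank–Wolfe attains $O(LR^2/T)$ on $\mathcal F_\infty$. Nesterov's method, preconditioned by the $L_j$, attains $O(LR^2/T^2)$ on $\mathcal F_{\rm diag}$.

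Unless stated otherwise, $c,C>0$ depend only on the optimizer's parameters $\beta_1,\beta_2,p$.

**Theorem 1.** *Run Adam$_p$ or S3 with a constant learning rate $0<\gamma\le cR$, and let $T\ge C$. Put*
$$A=LR^2(1+\gamma T/R)^{-1/U},\qquad B=L\gamma^2T.$$

*(1) Every instance in $\mathcal F_\infty$ has $F(x_T)-F^*\le C(A+B)$.*

*(2) If $\gamma\le R/\ln^3T$, some instance in $\mathcal F_{\rm diag}$ with at most $C\ln^2T$ parameters has $F(x_t)-F^*\ge cA/\ln^3T$ for all $t\le T$.*

*(3) Some instance in $\mathcal F_{\rm diag}$, independent of $T$ and with at most $C$ parameters, has $F(x_T)-F^*\ge cB$.*

When $\gamma>R/\ln^3T$ we have $B\ge A$. The worst-case error on either class is therefore $A+B$, up to a factor $O(\ln^3T)$. The minimum of $A+B$ has order $LR^2T^{-1/(1+2U)}$, attained at $\gamma=RT^{-(1+U)/(1+2U)}$.

**Remark 1 [Few Parameters Suffice].** The instances in (2) and (3) are also $L$-smooth in the Euclidean norm. Plain gradient descent with step $1/L$ reaches error $O(LR^2\ln^2T/T)$ on them.

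**Remark 2 [What Tying Achieves].** Tying is the unique way to obtain the best exponent within this family. It does not guarantee stability, since the loss in (3) grows without bound for S3 as well.

**Theorem 2.** *For Adam$_p$, every $T\ge C$ and every schedule $\gamma_1\ge\gamma_2\ge\dots>0$, some instance in $\mathcal F_\infty$ has*
$$\min_{t\le T}F(x_t)-F^*\ge\frac{c\,LR^2}{\ln^3T}\,T^{-1/(1+2U)}.$$

Acceleration normally requires $\beta$ to approach $1$ as $T$ grows. The next theorem is uniform in $\beta$.

**Theorem 3.** *Consider S3 with any $p\ge1$, $\beta\in[0,1)$ and $T\ge2$. Put*
$$n=\min\big\{T,\ \big((1-\beta)T+\ln T\big)\ln^q(T+2)\big\},$$
*with $n=T$ if $p=1$. There is an absolute constant $c>0$ such that, for every positive schedule:*

*(1) Some instance in $\mathcal F_\infty$ has $\min_{t\le T}F(x_t)-F^*\ge cLR^2n^{-1/3}/\ln^2T$.*

*(2) Some instance in $\mathcal F_{\rm diag}$ has $\min_{t\le T}F(x_t)-F^*\ge cLR^2n^{-2/3}/\ln^2T$.*

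*Conversely, if $(1-\beta)T\ge p$, a constant learning rate gives, throughout $\mathcal F_\infty$,*
$$F(x_T)-F^*\le10LR^2\Big(\frac{p}{(1-\beta)T}\Big)^{1/3}.$$

**Remark 3 [NAG Does Not Accelerate].** Part (2) rules out even the rate $O(1/T)$. At Nesterov's scaling $1-\beta=\tilde O(1/T)$, and for $p>1$, the worst-case error stays within a polylogarithmic factor of $LR^2$. This is compatible with [1, Theorem 4], which bounds gradient norms. In our chain the gradient becomes small because the iterate moves far away.

**Theorem 4.** *In Adam$_p$, replace $b_t$ by $b_t+\varepsilon$. Let $T\ge C$, $\gamma=RT^{-2/3}$ and $LRe^{-T^{2/3}}\le\varepsilon\le L\gamma/d$. Then $F(x_T)-F^*\le CLR^2T^{-1/3}$ on every $d$-dimensional instance in $\mathcal F_\infty$.*

## V. Conclusion and Discussion

The update bound of Peng et al. fixes the worst-case complexity exponent of scale-invariant Adam on smooth convex losses. Chain reactions attain this exponent, and tying minimizes it. Once the coefficients are tied, neither the order $p$ nor NAG improves it.

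These are worst-case results in exact arithmetic and without weight decay. They do not establish the cause of spikes in language models. The separation between tied and untied Adam uses exponentially small gradients, and Theorem 4 shows that a stabilizer removes the extra exponent.

Three cases remain open: untied Adam with warm-up, the regime $\beta_1>\beta_2$, and the best exponent of S3 on $\mathcal F_{\rm diag}$ over all schedules and momenta. Theorem 3 places the last between $1/3$ and $2/3$.

## Appendix: Theoretical Proofs

Throughout, put
$$\bar U=\max\{1,\sup_tU_t\},\qquad E=\sum_t(U_t-U)_+,\qquad D_t=R+\sum_{k<t}\gamma_kU_k.$$
Also put $\varrho=\beta_2^{1/p}$ and $M=1/(1-\varrho)\le p/(1-\beta_2)$. For S3, $\bar U=1$ and $E=0$.

### A. Auxiliary Lemmas

**Lemma 5.** *On $\mathcal F_\infty$, a constant learning rate $\gamma\le R/M$ gives*
$$F(x_T)-F^*\le5\bar U^2L\Big[R^2\Big(\frac{R+\gamma E}{R+\gamma(T-1)}\Big)^{1/U}+M\gamma^2T\Big].$$

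**Proof.** In one coordinate, the identity $|g_t|u_t-g_t=(|g_t|-b_t)u_t+n_t-g_t$ gives
$$|g_t|-g_tu_t\le\bar U\big|b_t-|g_t|\big|+|n_t-g_t|.\tag{2}$$
Set $g_0=0$ and assign any missing weight in (1) to $k=0$, so that both families of weights sum to one. In either family, the indices $k<s$ have total weight at most $\beta_2^{t-s}$. Write $g_t-g_k=\sum_{s=k+1}^t(g_s-g_{s-1})$. Minkowski's inequality then bounds each absolute difference on the right of (2) by
$$\sum_{s=1}^t\varrho^{t-s}|g_s-g_{s-1}|.$$

Now sum over coordinates, using $\|g_1\|_1\le LR$ and $\|g_s-g_{s-1}\|_1\le L\gamma\bar U$ for $s\ge2$. With $f_t=F(x_t)-F^*$, smoothness yields
$$f_{t+1}\le f_t-\gamma\|g_t\|_1+2\bar U\gamma LR\varrho^{t-1}+3\bar U^2ML\gamma^2.$$

Let $Q_t=R+\gamma E+U\gamma(t-1)$, which bounds $\|x_t-x^*\|_\infty$. Convexity gives $\|g_t\|_1\ge f_t/Q_t$. Moreover,
$$1-\gamma/Q_t\le e^{-\gamma/Q_t}\le(Q_t/Q_{t+1})^{1/U}.$$
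Unroll the recursion and use $(Q_{t+1}/Q_1)^{1/U}\le1+\gamma t/R$ to obtain
$$f_T\le\Big(\frac{Q_1}{Q_T}\Big)^{1/U}\Big[f_1+2\bar U\gamma LR\Big(M+\frac{\gamma M^2}R\Big)\Big]+3\bar U^2ML\gamma^2T.$$
The claim follows from $f_1\le LR^2/2$ and $\gamma M\le R$. ∎

**Lemma 6.** *For Adam$_p$, any scalar gradient sequence with $g_\tau\ne0$, and $t\ge\tau$,*
$$\sum_{k=\tau}^t(|u_k|-1)\le C+C\ln\frac{\max_{k\le t}|g_k|}{|g_\tau|}.$$

**Proof.** If $\beta_1=\beta_2$, then $|u_k|\le1$. Otherwise define
$$s_{i,k}=(1-\beta_i)\sum_{l\le k}\beta_i^{k-l}|g_l|^p,\qquad N_i=\frac{\beta_i}{1-\beta_i},\qquad r_k=\frac{s_{1,k}}{s_{2,k}}.$$
Jensen's inequality and $1-\beta_2^k\le1-\beta_1^k$ give $|u_k|^p\le r_k$. Hence $|u_k|-1\le(r_k-1)/p$.

The quantity
$$P_k=N_2s_{2,k}-N_1s_{1,k}=\sum_{l\le k}\big(\beta_2^{k-l+1}-\beta_1^{k-l+1}\big)|g_l|^p$$
is positive for $k\ge\tau$ and satisfies $P_k-P_{k-1}=s_{1,k}-s_{2,k}$. Thus, for $k>\tau$,
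$$\ln\frac{P_k}{P_{k-1}}\ge\frac{P_k-P_{k-1}}{P_k}=\frac{r_k-1}{N_2-N_1r_k}\ge\frac{r_k-1}{N_2-N_1}.$$
The last inequality holds for either sign of $r_k-1$. Sum over $k$, and use $P_t\le N_2\max_k|g_k|^p$, $P_\tau\ge(\beta_2-\beta_1)|g_\tau|^p$ and $|u_\tau|\le\bar U$. ∎

### B. The Chain Reaction

Take $d\ge2$, slopes $G_1>\dots>G_d>0$ and widths $h_i>0$. We use one of two profiles, each with its own condition:

- **(A)** $\phi(y)=((1+d)^y-1)/d$, with $G_i/h_i\le L/(4\ln(1+d))$ for all $i$.
- **(B)** $\phi(y)=y$, with $\sum_iG_i/h_i\le L/2$.

In both cases $\phi(0)=0$, $\phi(1)=1$ and $\phi'\ge1/d$ on $[0,\infty)$. For $x\in\mathbb R^d$, let $\mu(x)$ be the unique number $\mu$ for which the weights
$$w_i=\phi\Big(\frac{(x^{(i)}-\mu/G_i)_+}{h_i}\Big)$$
sum to one. Put $\Gamma(x)=(G_iw_i)_i$. Since $w_i\le1$,
$$\mu(x)\ge G_i\big(x^{(i)}-h_i\big),\qquad w_i>0\iff G_ix^{(i)}>\mu(x).\tag{3}$$

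The *chain run* starts at $x_1=R\mathbf 1$ and feeds the optimizer
$$g_t=\Gamma(x_t)-\nu e_t\mathbf 1,$$
where $\nu>0$ is small. Coordinate $i$ *wakes* at the first time $t_i\le T$ at which $w_i>0$. We set $t_i=\infty$ if there is no such time.

Before waking, a coordinate receives the extremal sequence. Hence
$$x_t^{(i)}=D_t\quad\text{for }t\le t_i.$$
By (3), $1=t_1\le t_2\le\cdots$. Write $Y_i=D_{t_i}$. For $i<j$ with $t_j\le T$, (3) also gives
$$\frac{G_j}{G_i}Y_j>x^{(i)}_{t_j}-h_i.\tag{4}$$
In particular, for $t_i\le T$,
$$\Big(1-\frac{G_{i+1}}{G_i}\Big)Y_i\ge h_i\quad\Longrightarrow\quad t_{i+1}>t_i.\tag{5}$$

The next lemma produces this run from a single convex loss.

**Lemma 7.** *Fix the optimizer, a positive schedule, $T,d,L,R$ and $G_->0$. For all sufficiently small $\nu$, the following holds for all slopes $G_i\ge G_-$ and all admissible widths. If $t_d=\infty$, some instance in dimension $d+1$ has error at least $\frac12G_{i+1}D_t$ at each time $t\le T$ with $t_i\le t<t_{i+1}$. It belongs to $\mathcal F_\infty$ in case (A) and to $\mathcal F_{\rm diag}$ in case (B).*

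**Proof.** *Smoothing.* Let $\omega_i(0)=0$ and $\omega_i'(g)=h_i\phi^{-1}(g/G_i)$. Define
$$\Phi(y)=\max\Big\{\langle g,y\rangle-\sum_i\omega_i(g^{(i)}):\ g\ge0,\ \sum_ig^{(i)}/G_i\le1\Big\}.\tag{6}$$
This function is convex and nonnegative, and $\Phi(0)=0$. If $\mu(y)\ge0$, the KKT conditions hold at $g=\Gamma(y)$ with multiplier $\mu(y)$. Since $\omega_i(g)\le g\omega_i'(g)$, we then have $\Phi(y)\ge\mu(y)$.

We use a standard fact [15, Theorem 1]. If the regularizer in such a maximum is $1/K$-strongly convex in a norm, then the maximum is $K$-smooth in the dual norm, and its gradient is the maximizer.

In case (A), every feasible $g$ satisfies
$$\sum_i\frac1{\omega_i''(g^{(i)})}\le\frac L4\sum_i\Big(\frac1d+\frac{g^{(i)}}{G_i}\Big)\le\frac L2.$$
By Cauchy–Schwarz the regularizer is $2/L$-strongly convex in $\ell_1$. So $\Phi$ satisfies Assumption 2 with constant $L/2$. In case (B), $\Phi$ satisfies Assumption 3 with $L_i=G_i/h_i$.

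*A clock coordinate.* Put $\eta=G_-R/(5D_T)$ and let $0<\eta'\le\eta/(2T)$. Let $z_t$ be the scalar trajectory from $z_1=R$ under the gradients $-\eta+t\eta'$. These lie in $[-\eta,-\eta/2]$, so $z_{t+1}-z_t\ge\gamma_ta_{t,t}/2$. Also $z_t\le D_T$. Set
$$s=\tfrac14\min\Big\{R,\ \min_{t<T}\tfrac12\gamma_ta_{t,t}\Big\},\qquad\lambda=\frac{s}{e_TdD_T},\qquad e_0=0.$$
Let $\chi$ vanish on $(-\infty,0]$ and have derivative $\min\{y/s,1\}$ for $y>0$. Define
$$H(x,z)=\sum_{k=1}^T\chi\big(z-z_k+2s-\lambda(e_k-e_{k-1})\langle\mathbf 1,x\rangle\big),$$
$$F(x,z)=\Phi\big((x^{(i)}-\eta z/G_i)_i\big)+\eta'H(x,z).$$

The function $F$ is convex and nonnegative, and it vanishes at the origin. Thus Assumption 1 holds with initial point $(R\mathbf 1,R)$. Since $\eta/G_i\le1/5$, the linear substitution multiplies either smoothness constant by at most $(6/5)^2$. The smoothness constant of $H$ is bounded independently of $\eta'$ and of the slopes. So $F$ has constant at most $L$ once $\eta'$ is small. We take $\nu=\eta'\lambda$.

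*The trajectory.* Let $x_t$ be the chain run, so that $\|x_t\|_\infty\le D_T$. At $(x_t,z_t)$, the $k$-th argument of $\chi$ is at least $s$ if $k\le t$, and negative if $k>t$. Hence $\nabla H=(-\lambda e_t\mathbf 1,\,t)$ there.

The substitution in $\Phi$ lowers $\mu$ by $\eta z_t$ and leaves $\Gamma$ unchanged. Since $t_d=\infty$, (3) gives $\mu(x_t)\ge G_-R\ge5\eta z_t$. Therefore
$$\nabla F(x_t,z_t)=\big(\Gamma(x_t)-\nu e_t\mathbf 1,\ -\eta+t\eta'\big).$$
By induction, the optimizer's iterates on $F$ are exactly $(x_t,z_t)$. Finally, $F(x_t,z_t)\ge\mu(x_t)/2\ge G_{i+1}D_t/2$ for $t<t_{i+1}$. ∎

It remains to ensure that a woken coordinate returns at speed about $1$, while the later ones leave at speed $U$.

**Lemma 8.** *Let the schedule be positive and non-increasing, and let $T\ge6$, $d\le T+1$ and $h_i\le R$. Let $I_1,\dots,I_d$ be disjoint closed intervals in decreasing order. Suppose their endpoints and lengths are all at least $T^{-6}G_+$, where $G_+=\max I_1$.*

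*For every sufficiently small $\nu$ there are slopes $G_i\in I_i$ with the following property. Suppose that $i<j$, $t_j\le T$, $t_i<t_{i+1}$, and $\xi_i:=h_i+C\gamma_{t_i}\ln T\le Y_i/2$. Then*
$$\ln\frac{Y_j}{Y_i}\ge\frac U{1+U}\Big(1-\frac{G_j}{G_i}\Big)-\frac{2\xi_i}{Y_i}.\tag{7}$$

**Proof.** *Choice of slopes.* Choose any $G_1\in I_1$. Given $G_1,\dots,G_{i-1}$, run the chain with only these coordinates, keeping the same $\phi$ and $\nu$. Let $\mu'_t$ be its multipliers. Choose $G_i\in I_i$ at distance at least $T^{-6}G_+/(2T+2)$ from each of the $T$ numbers $\mu'_t/D_t$. Whatever the later slopes are, the first $i-1$ coordinates of the full run agree with this shorter run through time $t_i$.

*Size of the first gradient.* Let $i\ge2$ and $\tau=t_i<t_{i+1}$. Put $\sigma=T^{-6}G_+R/(4T+4)$. We have $G_iD_\tau>\mu(x_\tau)\ge\mu'_\tau$, so the choice of $G_i$ gives $G_iD_\tau-\mu'_\tau\ge2\sigma$. There are two cases.

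- If $G_iD_\tau-\mu(x_\tau)\ge\sigma$, then $w_i\ge\sigma/(dG_+R)$.
- Otherwise $\mu(x_\tau)-\mu'_\tau\ge\sigma$. Some earlier coordinate has weight at least $1/d$ at multiplier $\mu'_\tau$. Raising the multiplier to $\mu(x_\tau)$ lowers that weight by at least $\sigma/(dG_+R)$ and raises no other earlier weight. All the lost weight goes to coordinate $i$.

In both cases $w_i\ge T^{-9}$. For $i=1$ we have $w_1=1$. Take $\nu e_T\le T^{-15}G_+/2$. Then every gradient in coordinate $i$ is at most $4T^{15}|g_\tau^{(i)}|$ in absolute value.

*Return distance.* By Lemma 6 and the exponential convergence of $U_t$, all partial sums $\sum_{t=\tau}^k(u_t^{(i)}-U_t/U)$ are at most $C\ln T$. For S3 they are nonpositive. Summation by parts against the non-increasing $\gamma_t$ gives
$$x^{(i)}_{t_j}\ge Y_i-\frac{Y_j-Y_i}U-C\gamma_\tau\ln T.$$
Combining this with (4), we obtain
$$\Big(1+U\frac{G_j}{G_i}\Big)Y_j\ge(1+U)(Y_i-\xi_i).$$
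Take logarithms. The inequalities $-\ln(1-y)\ge y$, and $\ln(1-y)\ge-2y$ for $0\le y\le1/2$, give (7). ∎

### C. Proof of Theorem 1

**(1)** This follows from Lemma 5.

**(2)** Rescale so that $R=1$. Let $\delta=1/\ln T$, and use profile (B) with
$$d=\lceil4\ln^2T\rceil,\qquad h_i=\delta^2,\qquad I_i=G_0e^{-i\delta}[1,1+\delta^2],\qquad G_0=L\delta^3/4.$$
Then $\sum_iG_i/h_i\le L/2$, and Lemma 8 applies for large $T$. Since $1-G_{i+1}/G_i\ge\delta-2\delta^2\ge h_i$, (5) shows that the coordinates wake one at a time.

The hypothesis $\gamma\le\delta^3$ gives $\xi_i\le C\delta^2$. Sum (7) over consecutive indices and use $d\delta^2\le5$. Whenever $t_i\le T$, we obtain
$$Y_i\ge c\exp\Big(\frac{U}{1+U}\,i\delta\Big).\tag{8}$$
If $t_d\le T$, this would give $Y_d\ge cT^2$. That contradicts $D_T\le1+\bar UT$, so $t_d=\infty$.

For $t_i\le t<t_{i+1}$, (8) and $Y_i\le D_t$ imply $G_{i+1}\ge cG_0D_t^{-(1+U)/U}$. By Lemma 7, the error is at least $cG_0D_t^{-1/U}\ge cA/\ln^3T$.

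**(3)** We arrange for $m$ coordinates to be corrected in rotation while all the others drift outward. Here $m$ is a sufficiently large constant. Up to a common positive scale, feed coordinate $j\in\{1,\dots,m\}$ a *pulse* of size $2m-1$ at times $j+m,j+2m,\dots$, and the gradient $-1$ at all other times.

*Periodic regime.* Consider first the two-sided periodic pulse sequence, with the limiting weights of (1), which sum to one. Let $\bar u_l=\bar n_l/\bar b_l$ be the update $l$ steps after a pulse, for $0\le l<m$. Then $\bar n_l\ge-1$ and $\bar b_l\ge1$, and $\bar n_0>0$ for large $m$. Also $\bar u_l\le\bar U$ and
$$0\le1+\bar u_l\le(\bar n_l+1)+(\bar b_l-1)\le Cm^p\beta_2^l.$$
Hence the sums $S_k=\sum_{l<k}(1+\bar u_l)$ satisfy $1\le S_k\le C\ln m$. They also satisfy $S_m-S_k\le m^{-2}$ for $k\ge C\ln m$.

Put $\theta=S_m/m\in[1/m,1/2]$. We claim that
$$S_k-k\theta\ge\frac1{2m}\qquad(1\le k<m).\tag{9}$$
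For $k\le C\ln m$, the left side is at least $1-C\ln^2m/m$. For larger $k$, it is at least $\theta-m^{-2}$. This proves (9).

*Actual trajectory.* Measure positions in units of $\gamma$, and let $\ell_t=\frac12+(t-m-1)(1-\theta)$. Choose the initial value of coordinate $j$ so that it equals $\ell_{j+m}$ at its first pulse. These initial values have absolute value at most $2m$.

The actual and periodic gradients of coordinate $j$ differ only at times up to $j$. So $n_t$ and $b_t^p$ differ from their periodic values by at most $Cm^p\beta_2^{t-j}$. Since $\bar b_l\ge1$ and $|u_t|\le\bar U$, the same bound holds for the updates. Up to a uniform error $Cm^p\beta_2^m$, the position of coordinate $j$ at time $t$ is therefore:

- $\ell_t$ at each of its pulses;
- $\ell_t-(S_k-k\theta)$ at $k$ steps after a pulse, for $1\le k<m$;
- $\ell_t-(j+m-t)\theta$ for $m\le t<j+m$.

For large $m$ and $t>m$, (9) shows that the pulsed coordinate exceeds both zero and every other coordinate by at least $1/(4m)$. For $t\le m$, all coordinates are negative, since they are increasing and are negative at $t=m$.

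*The loss.* Use (6) with $\phi(y)=y$, all widths equal to $h=\gamma/(4m)$, and all slopes equal to $G=Lh/m$. Set
$$F(x)=\Phi(x)-\frac G{2m}\langle\mathbf 1,x\rangle.$$
The gradient of $\Phi$ vanishes when $x\le0$. It equals $G$ times the $j$-th basis vector when $x^{(j)}$ exceeds zero and all other coordinates by at least $h$. So $F$ generates exactly the prescribed gradients.

This loss satisfies Assumption 3. Its gradient vanishes at $x^*=h\mathbf 1/(2m)$, so Assumption 1 holds when $3m\gamma\le R$. Finally, $F^*\le F(0)=0$, and for $T\ge4m$,
$$F(x_T)\ge G\Big(\tfrac12\max_jx_T^{(j)}-h\Big)\ge cL\gamma^2T.\qquad∎$$

### D. Proof of Theorem 2

Let $R=1$ and $d=T+1$. Put
$$\kappa=\frac{1+U}{1+2U},\qquad\zeta=1-\kappa=\frac{U\kappa}{1+U}<\frac12.$$
Let $k_0=\lceil4C_1\ln T\rceil$, where $C_1\ge1$ is fixed below, and let $h=1/(32k_0)$. Use profile (A) with
$$h_i=hi^{-\kappa},\qquad I_i=G_0\big[(i+\tfrac12)^{-\kappa},\,i^{-\kappa}\big],\qquad G_0=\frac{Lh}{4\ln(1+d)}.$$
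Choose the slopes by Lemma 8. They satisfy $1-G_{i+1}/G_i\ge\kappa/(2i+2)\ge1/(8i)$.

We claim that
$$Y_i\ge8hi^\zeta\qquad\text{whenever }t_i\le T.\tag{10}$$
If (10) holds through index $i$, then (5) gives $t_1<\dots<t_i<t_{i+1}$. In particular $t_i\ge i$. For $i\le k_0^2$, (10) follows from $Y_i\ge1$.

Suppose (10) holds through $i=k^2$, where $k\ge k_0$, and that $j=(k+1)^2$ has $t_j\le T$. Constant gradients show that $U_t\ge1$ for Adam$_p$. Hence $Y_i\ge(t_i-1)\gamma_{t_i}$, which gives $\gamma_{t_i}\le2Y_i/k^2$. By (10), also $h_i\le Y_i/k^2$. Thus $\xi_i/Y_i\le C\ln T/k^2$, which is at most $1/2$ for large $C_1$. Moreover,
$$1-\frac{G_j}{G_i}\ge\kappa\,\frac{2k+1/2}{(k+1)^2}\ge\frac{2\kappa}k-\frac4{k^2}.$$
So, for a constant $C_1$ depending only on the optimizer, (7) gives
$$\ln\frac{Y_{(k+1)^2}}{Y_{k^2}}\ge\frac{2\zeta}k-\frac{C_1\ln T}{k^2}.$$

The error terms sum to at most $1/2$ over all $k\ge k_0$. Consequently $Y_{k^2}\ge\frac12(k/k_0)^{2\zeta}$ at every square reached by the induction, including $k=k_0$. For $k^2\le i\le(k+1)^2$, monotonicity of $Y_i$ then gives
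$$Y_i\ge\frac{i^\zeta}{4k_0}=8hi^\zeta.$$
This closes the induction and proves (10).

Since $t_i\ge i$, we have $t_d=\infty$. By Lemma 7, at a time $t_i\le t<t_{i+1}$ the error is at least
$$\tfrac12G_{i+1}Y_i\ge G_0h\,i^{\zeta-\kappa}\ge\frac{cL}{\ln^3T}\,T^{-1/(1+2U)}.\qquad∎$$

### E. Proof of Theorem 3

All constants in this proof are absolute. The upper bound is Lemma 5 with $\gamma=RM^{-1/3}T^{-2/3}$. For the lower bounds, let $R=1$, $d=T+1$ and $r=1/\ln(T+2)$.

*Newly woken coordinates are slow.* A coordinate that wakes at time $\tau$ has received only negative gradients before $\tau$. Hölder's inequality therefore gives
$$u_t\le(1-\beta^{t-\tau+2})^{1/q}\qquad(t\ge\tau).\tag{11}$$
We partition $\{1,\dots,T\}$ into $J\le Cn$ consecutive blocks with the following property. Whenever $\tau\le t<t'$ and $\tau,t'$ lie in the same block, the bound (11) is at most $rU_t$.

Singleton blocks satisfy this vacuously and give $J=T$. If $p>1$, there is a second choice. Let $N=1/(1-\beta)$, and give the block starting at $s$ the length
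$$l=\max\big\{1,\ \lfloor r^q\min(N,s)/2\rfloor\big\}.$$
For $l\ge2$,
$$\frac{1-\beta^l}{1-\beta^{s+1}}\le\frac{2l}{\min(N,s)}\le r^q,$$
which is the required property. Each complete block contributes at least $r^q/8$ to
$$\sum_{t\le T}\frac1{\min(N,t)}\le(1-\beta)T+1+\ln T.$$
The smaller of the two partitions thus has $J\le Cn$.

*The instance.* For part (1), take $\kappa=2/3$ and profile (A). For part (2), take $\kappa=4/3$ and profile (B). In both cases set
$$G_i=G_0i^{-\kappa},\qquad h_i=hi^{\kappa/2-1},\qquad h=\frac{e^{-4}r}8,\qquad G_0=\frac{Lhr}4.$$
The ratio $G_i/h_i$ equals $Lr/4$ in the first case and $Lr/(4i)$ in the second. Since $\sum_{i\le d}1/i\le2/r$, the respective smoothness conditions hold.

*Growth of the distance.* Suppose $t_{i+1}\le T$. Let $r_i=r$ if $t_i$ and $t_{i+1}$ share a block, and $r_i=1$ otherwise. Between these times, coordinate $i$ decreases by at most $r_i(Y_{i+1}-Y_i)$. With $\vartheta_i=G_{i+1}/G_i$, (4) gives
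$$(\vartheta_i+r_i)Y_{i+1}\ge(1+r_i)(Y_i-h_i).$$
We also have $1-\vartheta_i\ge\kappa/i-2/i^2$.

Assume inductively that $Y_i\ge e^{-4}i^{\kappa/2}$ for all $i<j$. This holds for $Y_1=1$, and it implies $h_i/Y_i\le r/(8i)$. Taking logarithms and summing, we obtain
$$\ln Y_j\ge\sum_{i<j}\Big[\frac\kappa{i(1+r_i)}-\frac2{i^2}-\frac r{4i}\Big]\ge\sum_{i<j}\frac\kappa{i(1+r_i)}-4.\tag{12}$$
As $r_i\le1$, this closes the induction. Since $1-\vartheta_i\ge1/(3i)$, (5) shows that the coordinates wake one at a time. Hence $t_d=\infty$.

Fewer than $J$ indices have $r_i=1$, so their reciprocals sum to at most $1+\ln J$. Insert
$$\frac1{1+r_i}\ge1-r-\tfrac12\mathbf 1\{r_i=1\}$$
into (12) and use $r\ln j\le1$. This gives $Y_j\ge e^{-6}j^\kappa J^{-\kappa/2}$.

By Lemma 7, the error at every time $t\le T$ is at least
$$cG_0J^{-\kappa/2}\ge\frac{cL}{\ln^2T}\,n^{-\kappa/2}.\qquad∎$$

### F. Proof of Theorem 4

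The bound $|u_t|\le\bar U$ still holds. So every gradient entry through time $T$ is at most $L(R+\bar U\gamma T)$ in absolute value.

In one coordinate, put $\tilde g_k=(|g_k|^p+\varepsilon^p)^{1/p}$. The unstabilized rule applied to $\tilde g$ has numerator at least $|n_t|$ and denominator at most $b_t+\varepsilon$. Its update therefore dominates $|u_t|$. Lemma 6 with $\tau=1$ gives
$$\sum_{k<t}|u_k|\le t-1+CT^{2/3}.$$
Hence $\|x_t-x^*\|_\infty\le CR+\gamma(t-1)$.

The stabilizer adds at most $\bar U\varepsilon$ to the right side of (2). Summed over coordinates, this is at most $\bar UL\gamma$. The proof of Lemma 5 now applies, up to constants, with $U$ replaced by $1$ and $E$ replaced by $CT^{2/3}$. It yields
$$F(x_T)-F^*\le CL\Big(\frac{R^3}{\gamma T}+\gamma^2T\Big)\le CLR^2T^{-1/3}.\qquad∎$$
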